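# Distribution-Free Rates for Bayesian Active Learning of VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noise-free active learning of a class of finite VC dimension $d$, with the target drawn from a known prior. We prove that $o(1/\varepsilon)$ membership queries suffice to make the probability of error at most $\varepsilon$ at *every point* of the instance space. One learner therefore has expected error at most $\varepsilon$ under every data distribution, whereas earlier $o(1/\varepsilon)$ guarantees for general VC classes hold for one distribution at a time. A pool-based learner can do the same on the support of its data distribution, at a label cost that depends on the distribution only through its support. When the support may vary, a prior-weighted star number decides whether a uniform $o(1/\varepsilon)$ bound holds. Finally, for fixed query budgets we characterize how slowly the pointwise error can decay. In particular, its sum over the budgets $1,\dots,T$ is $O(d\log^*T)$, and the iterated logarithm is necessary.

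## 1 Introduction and Background

An active learner chooses which labels it sees. In the *pool-based* model it chooses among unlabeled examples drawn from a data distribution $\mathcal D$. In the *membership query* model it may ask for the label of any point. The benchmark for both is passive learning, where $d/\varepsilon$ random labeled examples give expected error $\varepsilon$ for a class of VC dimension $d$ [HLW94, HKS94].

General comparisons with this benchmark come in two kinds. Those that hold uniformly over targets and distributions are largely negative. Pool-based learning needs $\Omega(1/\varepsilon)$ labels whenever the class has infinite star number [HY15], as it does for linear separators in the plane [Das04]. For intervals, even membership queries do not help (see, e.g., [WD26]). Results of the second kind fix the target and the distribution and let $\varepsilon\to0$. Then $o(1/\varepsilon)$ labels suffice for every VC class [BHV10, Han12, HKMV24], but the learner generally cannot tell when it has seen enough.

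Yang, Hanneke and Carbonell [YHC11] showed that a known prior $\pi$ over targets removes this last obstacle. For each $\pi$ and $\mathcal D$, a self-terminating algorithm reaches expected error $\varepsilon$ with $o(1/\varepsilon)$ labels. They also showed that the rate must depend on $\pi$. Their rate depends on $\mathcal D$ as well, so the improvement comes at the price of a central feature of passive bounds: that they hold whatever the data distribution is. This raises the following question.

*Given only the prior, can a learner fix a budget of $o(1/\varepsilon)$ labels that suffices for every data distribution, including one that is not known during training?*

The earlier theorems do not settle this. The hardest distribution can change with the budget. Mixing the hard distributions for infinitely many budgets gives them vanishing weights, which is exactly the slack that an $o(1/\varepsilon)$ bound allows.

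After definitions in Section 2 and an example in Section 3, we prove in Section 4 that with membership queries the answer is yes, for every VC class and every prior. The learner uses no unlabeled data, and after $n$ queries it satisfies
$$\sup_x\ \mathbb P\big(\hat h(x)\ne h^*(x)\big)=o(1/n),$$
where the probability is over the target $h^*$ and the learner's coins.

Section 5 treats the pool-based model. There the answer is yes among all distributions with a common support, which strengthens the main theorem of [YHC11]. Across different supports the answer depends on the prior, and we give a necessary and sufficient condition. Section 6 shows that the bounds of Section 4 describe exactly, up to constant factors, how slow the rate can be for fixed budgets. Throughout, we count labels only, and make no claim about running time or the number of unlabeled examples.

Unlike [YHC11], we do not reduce to a prior-independent learner. The main observation is that a learner who keeps all posterior uncertainties small makes its mistakes inside a *small independent sample*. The mistakes also lie mostly in a set of tiny measure from a VC class, and such a set captures only $O(d)$ points of such a sample.

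Several ingredients have precedents. Passing from averages to a supremum over points is the minimax step of optimal design [KW60]. Charging queries to the entropy of the labels follows [FSST97]. Our coupling resembles the one used for smoothed adversaries in [HRS21]. Our symmetrization combines a large ghost sample [Dev82] with an offset term [ZH18]. The procedure in Section 5 is a Bayesian relative of [CAL94], analyzed in the spirit of [HLW94, WHE15].

## 2 Definitions and Preliminaries

Let $\mathbb C$ be a set of classifiers $h:\mathcal X\to\{-1,+1\}$ of VC dimension at most $d$, where $1\le d<\infty$. The target $h^*$ is drawn from a prior $\pi$ on $\mathbb C$. We assume that $(h,x)\mapsto h(x)$ is jointly measurable, and adopt the usual measurability conventions of VC theory. Write $\mathrm{er}_{\mathcal D}(g)=\mathcal D(g\ne h^*)$ and $z_+=\max\{z,0\}$. The number of applications of $\log_2$ needed to bring $T$ to at most $1$ is $\log^*T$.

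A *pool-based algorithm* sees i.i.d. points $X_1,X_2,\dots\sim\mathcal D$, independent of $h^*$. It requests labels of these points one at a time, halts, and returns a classifier $\hat h$. As in [YHC11], it is *correct* if $\mathbb E\,\mathrm{er}_{\mathcal D}(\hat h)\le\varepsilon$. Let $SC(\varepsilon,\mathcal D,\pi)$ be the infimum of the expected number of requests over correct algorithms, which may know $\varepsilon$, $\mathcal D$ and $\pi$.

An *$n$-query strategy* is a random choice among finitely many decision trees of depth at most $n$. Internal nodes query $h^*$ at points of $\mathcal X$, and leaves output classifiers. Define
$$R(n)=\inf\ \sup_{x\in\mathcal X}\mathbb P\big(\hat h(x)\ne h^*(x)\big),\qquad R_{\mathcal D}(n)=\inf\ \mathbb E\,\mathrm{er}_{\mathcal D}(\hat h),$$
with both infima over $n$-query strategies. The point $x$ is fixed before the target is drawn.

At any moment, the *posterior majority* gives each point its likelier label under the posterior. The *uncertainty* of the point is the posterior probability of the other label. We also use the pseudometric $\rho(x,x')=\mathbb P(h^*(x)\ne h^*(x'))$.

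We rely on five standard facts, in which $c,c_0,c_2\ge1$ are universal constants.

**(F1)** The class $\mathbb C$ induces at most $(e(1+m/d))^d$ labelings of any $m$ points [Sau72].

**(F2)** For any prior on $\mathbb C$ and any $\mathcal D$, the posterior majority after $m$ i.i.d. labeled examples has expected error at most $d/m$ [HLW94, HKS94].

**(F3)** For finitely supported $\mathcal D'$ and $\eta\in(0,1)$, some $\mathcal D$ supported on at most $c_0d/\eta^2$ points satisfies $|\mathcal D(h\ne g)-\mathcal D'(h\ne g)|\le\eta$ for all $h,g\in\mathbb C$ [Tal94].

**(F4)** The space $(\mathcal X,\rho)$ is totally bounded, because the dual of a VC class is a VC class [Ass83, Dud78].

**(F5)** With probability at least $1-\delta$, every $h\in\mathbb C$ that is correct on $m$ i.i.d. examples has error at most $c(d\ln(2m)+\ln(1/\delta))/m$ [BEHW89]. One passive learner, not depending on $\delta$, achieves $c(d+\ln(1/\delta))/m$ [Han16]. By integration, its root mean square error is at most $c_2d/m$.

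## 3 An Example: Dyadic Intervals

Let $\mathcal X$ be a collection of dyadic subintervals of $[0,1)$. Set $h_\theta(x)=+1$ exactly when $\theta\in x$, and draw $\theta$ uniformly. Two dyadic intervals are nested or disjoint, so the VC dimension is at most $1$.

If $\mathcal X$ contains every dyadic interval, then $R(n)\le2^{-n}$. Indeed, $n$ steps of bisection determine the label of each interval of length at least $2^{-n}$, and we predict $-1$ on the others.

Removing intervals can make the problem much harder. A *star* is a dyadic interval $J$ cut into $N\ge4$ equal dyadic *leaves*, all belonging to $\mathcal X$. It is *isolated* if every $x\in\mathcal X$ that meets $J$ either contains $J$ or lies within one leaf. An isolated star forces
$$R(n)\ge\frac{|J|}{4N}\qquad\text{for }n\le N/2.\tag{1}$$

To see this, let $\mathcal D$ be uniform on the leaves and fix a tree of depth at most $n$. Follow the path that answers $+1$ exactly for the queries containing $J$. At least $N/2$ leaves contain no query of this path. Every $\theta$ in these leaves follows the path and receives the same output. That output labels all $N$ leaves correctly for at most one of them. The expected error under $\mathcal D$ is thus at least $(N/2-1)\cdot(|J|/N)\cdot(1/N)$, which proves (1).

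So $nR(n)$ can be of constant order at any one budget. To keep it there infinitely often, we would need stars of constant probability at infinitely many scales. Nesting a second star in a leaf of the first fails, since its probability is then at most $|J|/N$. Giving each star its own independent coordinate $\theta_i$ also fails, since one leaf from each star forms a shattered set. The next section shows that no other arrangement succeeds, in any VC class.

## 4 Main Result

We begin by expressing the pointwise error as a worst case over data distributions.

**Lemma 1.** *$R(n)=\sup_{\mathcal D}R_{\mathcal D}(n)$, where the supremum is over finitely supported $\mathcal D$. In particular, $R(n)\le d/n$.*

*Proof.* Clearly $R(n)\ge R_{\mathcal D}(n)$. For the converse, take a finite $\eta$-net $V$ of $(\mathcal X,\rho)$ by (F4). The vectors $(\mathbb P(\hat h(v)\ne h^*(v)))_{v\in V}$ of $n$-query strategies form a bounded convex set. By the minimax theorem, some strategy has error at most $\sup_{\mathcal D}R_{\mathcal D}(n)+\eta$ at every $v\in V$. Giving each $x$ the prediction made at its nearest net point adds at most $\eta$. Now let $\eta\to0$. The last claim follows from (F2). ∎

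The bound $d/n$ uses no adaptivity, and without adaptivity its order is optimal. For thresholds on $[0,1]$ with the uniform prior, any $n$ nonadaptive queries leave average error at least $1/(4n+4)$. Our main result is that adaptive queries always do better.

**Theorem 1.** *For every class of VC dimension at most $d$ and every prior,*
$$R(n)=o(1/n).$$
*Moreover, there is a universal constant $C$ such that, for all integers $m\ge1$ and $T\ge2$,*
$$\sum_{n\ge dm}\Big(R(n)-\frac d{mn}\Big)_+\le Cd,\qquad\qquad\sum_{n=1}^TR(n)\le Cd\log^*T.\tag{2}$$

By (1), no improvement can be promised at a single prescribed budget. We therefore analyze many budgets together, each with its own worst distribution. Two lemmas prepare the argument. The first limits the number of uncertain queries.

**Lemma 2.** *Let $P\subseteq\mathcal X$ be a finite set on which $\mathbb C$ induces $Q$ labelings, and let $0<t\le1/2$. In any randomized procedure with boundedly many queries, the expected number of queries to points of $P$ whose current uncertainty exceeds $t$ is at most $\ln Q/(t\ln(1/t))$.*

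*Proof.* Condition on the procedure's randomness. Let $Y$ be the restriction of $h^*$ to $P$, and let $O_1,O_2,\dots$ be the answers. By the chain rule,
$$\ln Q\ge H(Y)\ge\sum_kI(Y;O_k\mid O_1,\dots,O_{k-1}).$$
On a history whose next query is one of those counted, $O_k$ is a function of $Y$ and has entropy at least $t\ln(1/t)$. All other histories contribute nonnegatively. ∎

The second says that sets of very small measure from a VC class capture only $O(d)$ points of an independent sample, with no logarithmic factor.

**Lemma 3.** *Let $\mathcal A$ be a family of subsets of a finite set $P$, of VC dimension at most $d$. Let $(W_s)$ be finitely many independent variables, each equal to a point of $P$ or to a blank. Put $\nu(A)=\sum_s\mathbb P(W_s\in A)$. If $K\ge8$ is an integer and $\nu(P)\le dK^2$, then*
$$\mathbb E\max_{A\in\mathcal A}\big(\#\{s:W_s\in A\}-K\nu(A)\big)\le7d.$$

*Proof.* Add $K$ independent ghost copies of each $W_s$. By Jensen's inequality, we may replace $K\nu(A)$ by the number of ghosts in $A$. Condition on the multiset of $K+1$ values for each $s$. The original is then a uniform choice among these values, independently over $s$.

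Fix $A$. Let $a_s$ of the $K+1$ values lie in $A$, and let $\xi_s$ indicate that the original does. The quantity to be maximized is $G_A=\sum_s(2\xi_s-a_s)$. With $\lambda=\frac12\ln(K+1)\ge1$,
$$\mathbb E\,e^{\lambda(2\xi_s-a_s)}=e^{-\lambda a_s}\Big(1+\frac{a_s(e^{2\lambda}-1)}{K+1}\Big)\le e^{-a_s}(1+a_s)\le1.$$
Hence $\mathbb E e^{\lambda G_A}\le1$.

Let $U$ be the total number of nonblank values. By (F1), the conditional expectation of $\max_AG_A$ is at most $(d/\lambda)\ln(e(1+U/d))$. Since $\mathbb EU\le(K+1)dK^2$, concavity bounds the unconditional expectation by $(d/\lambda)(1+3\ln(K+1))\le7d$. ∎

Fix a universal integer $c_1$ such that $\ln(e(1+c_0\tau^4))\le c_1\ln\tau$ for all $\tau\ge2$, and set $B=4+3c_1$. For integers $j\ge0$ define
$$\tau_j=2^j,\qquad n_j=Bd\tau_j,\qquad\sigma_j=\tau_jR(n_j).$$
Lemma 1 gives $\sigma_j\le1$. The heart of the proof is that many of these numbers together still have a bounded sum.

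**Lemma 4.** *Let $K\ge8$ be an integer. If $I$ is a set of at most $K$ indices, each with $\tau_j\ge K^3$, then $\sum_{j\in I}\sigma_j\le21$.*

*Proof.* We may assume $I$ is nonempty.

*Step 1: hard distributions with small supports.* For $j\in I$, Lemma 1 gives a finitely supported $\mathcal D_j'$ with $R_{\mathcal D'_j}(n_j)\ge R(n_j)-\tau_j^{-2}$. Apply (F3) with $\eta=\tau_j^{-2}$ to obtain $\mathcal D_j$, supported on a set $P_j$ of at most $c_0d\tau_j^4$ points. Replacing any output by a $\mathcal D_j$-nearest member of $\mathbb C$ at most doubles its $\mathcal D_j$-error. Therefore
$$R(n_j)\le2R_{\mathcal D_j}(n_j)+2\tau_j^{-2}.$$
Since $\sum_{j\in I}2/\tau_j\le1$, it suffices to prove
$$\sum_{j\in I}\tau_jR_{\mathcal D_j}(n_j)\le10.\tag{3}$$

*Step 2: one process for all budgets.* First query $dK^3$ i.i.d. points from the average of the $\mathcal D_j$, and let $f$ be the resulting posterior majority. By (F2),
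$$\sum_{j\in I}\mathbb E\,\mathrm{er}_{\mathcal D_j}(f)\le K^{-2}.\tag{4}$$
Then run one phase for each $j\in I$, in increasing order. Phase $j$ uses the threshold $t_j=K/\tau_j$ and has $d\tau_j$ rounds. Round $s$ has two steps.

1. While some point of $P_j$ has uncertainty above $t_j$, query such a point. Call these *cleanup queries*.
2. Let $g_s$ be the current posterior majority. Draw $X_s\sim\mathcal D_j$ and query it. The round is a *mistake* if $g_s(X_s)\ne h^*(X_s)$.

Let $Z_j$ be the number of mistakes in phase $j$, and let $Z=\sum_jZ_j$.

*Step 3: from mistakes to strategies.* We have $\ln(1/t_j)\ge\frac23\ln\tau_j$. By (F1) and Lemma 2, phase $j$ makes at most $\frac32c_1d\tau_j/K$ cleanup queries in expectation. Sum over the phases up to $j$ and apply Markov's inequality. The number of cleanup queries through phase $j$ exceeds $3c_1d\tau_j$ with probability at most $1/K$.

To obtain a strategy for $\mathcal D_j$, choose a uniformly random round $s$ of phase $j$, run the process until $g_s$ is defined, and output $g_s$. If this would take more than $3c_1d\tau_j$ cleanup queries, abandon the process when that limit is reached. In that case, query $d\tau_j$ fresh points from $\mathcal D_j$ and output the posterior majority. The total number of queries is at most
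$$dK^3+2d\tau_j+3c_1d\tau_j+d\tau_j\le n_j.$$
Conditionally on abandoning, the expected error is at most $1/\tau_j$, by (F2) applied to the posterior. Hence
$$R_{\mathcal D_j}(n_j)\le\frac{\mathbb EZ_j}{d\tau_j}+\frac1{K\tau_j}.$$
So (3) follows once we show $\mathbb EZ\le9d$.

*Step 4: the mistakes lie in an independent sample.* Consider a round $s$ of phase $j$. Given the past and $X_s$, it is a mistake with some probability $u_s\le t_j$. *Mark* the round if it is a mistake. Otherwise mark it with probability $(t_j-u_s)/(1-u_s)$, using a fresh coin. These coins do not change the posterior. Let $W_s=X_s$ if the round is marked, and let $W_s$ be blank otherwise.

Given the past and $X_s$, the round is marked with probability exactly $t_j$. Thus
$$\mathbb P(W_s=x\mid\text{past})=t_j\mathcal D_j(\{x\}).$$
The past determines $f$ and all earlier $W_{s'}$, because each $X_{s'}$ was queried. So the $W_s$ are independent of one another and of $f$. They need not be independent of $h^*$. Their total intensity is
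$$\nu=\sum_{j\in I}d\tau_jt_j\mathcal D_j=dK\sum_{j\in I}\mathcal D_j,$$
which has mass at most $dK^2$.

*Step 5: counting the mistakes.* Let $\Delta=\{x:h^*(x)\ne f(x)\}$. The number of mistakes with $X_s\in\Delta$ is at most $\#\{s:W_s\in\Delta\}$. Given $f$, the set $\Delta$ belongs to the family $\{\{h\ne f\}:h\in\mathbb C\}$, whose VC dimension is at most $d$. Lemma 3 is uniform over this family, so the dependence between $\Delta$ and the $W_s$ does no harm. By Lemma 3 and (4), the expected number of these mistakes is at most
$$7d+K\,\mathbb E\nu(\Delta)=7d+dK^2\sum_{j\in I}\mathbb E\,\mathrm{er}_{\mathcal D_j}(f)\le8d.$$

Any other mistake has $g_s(X_s)\ne f(X_s)$. This event is determined before the label of $X_s$ is seen. Its probability is at most $2\,\mathbb E\,\mathrm{er}_{\mathcal D_j}(f)$, because the posterior majority has expected error no larger than that of $f$. Given the event, a mistake has probability at most $t_j$. The expected number of such mistakes is therefore at most
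$$\sum_{j\in I}d\tau_jt_j\cdot2\,\mathbb E\,\mathrm{er}_{\mathcal D_j}(f)\le 2d/K.$$
Thus $\mathbb EZ\le9d$. ∎

*Proof of Theorem 1.* Suppose that $\sigma_j>\gamma>0$ for infinitely many $j$. Take an integer $K\ge\max\{8,22/\gamma\}$ and $K$ such indices with $\tau_j\ge K^3$. They contradict Lemma 4, so $\sigma_j\to0$. For $n_j\le n<n_{j+1}$, monotonicity of $R$ gives $nR(n)\le2Bd\sigma_j$. Hence $R(n)=o(1/n)$.

For the first bound in (2), put $\gamma=1/(2Bm)$. The terms with $dm\le n<2Bdm$ total at most $2Bd$, by Lemma 1. Every later $n$ lies in some range $[n_j,n_{j+1})$ with $\tau_j>m$, and this range contributes at most $Bd(\sigma_j-\gamma)_+$. It remains to bound the sum of $\sigma_j$ over the indices with $\tau_j>m$ and $\sigma_j>\gamma$. Set $K=22/\gamma=44Bm$ and $L=\lceil3\log_2K\rceil$, and split these indices into three groups.

- Fewer than $K$ of them have $\tau_j\ge K^3$, since any $K$ of them would violate Lemma 4. By the same lemma, their sum is at most $21$.
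- At most $L$ of them have $L^3\le\tau_j<K^3$. By Lemma 4 with $L$ in place of $K$, their sum is at most $21$.
- The rest have $m<\tau_j<L^3$. Since $L^3/m$ is bounded by a universal constant, so is their number. Each has $\sigma_j\le1$.

For the second bound in (2), note that
$$\sum_{n\le T}R(n)\le Bd\Big(1+\sum_{j\le\log_2T}\sigma_j\Big).$$
Let $k_0=16$ and $k_{i+1}=\lfloor2^{k_i/3}\rfloor$. Lemma 4 with $K=k_{i+1}$ bounds the sum of $\sigma_j$ over $k_i<j\le k_{i+1}$ by $21$. The sequence $k_i$ passes $\log_2T$ after $O(\log^*T)$ steps. ∎

## 5 Dependence on $\mathcal D$ in Pool-Based Learning

Define the *support* of $\mathcal D$ as the set of points $x$ such that every open $\rho$-ball around $x$ has positive $\mathcal D$-measure. By (F4), its complement is a countable union of null balls, so the support has measure $1$.

It is a familiar idea that a rich pool can imitate membership queries; see [Sha26] for a detailed study of halfspaces. Combined with Theorem 1, it shows that the rate in [YHC11] need depend on nothing about $\mathcal D$ except its support.

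**Corollary 1.** *For each measurable $\mathcal X_0\subseteq\mathcal X$, there are a function $N(\varepsilon)=o(1/\varepsilon)$ and a pool-based algorithm with input $\varepsilon$, both depending only on $\mathbb C$, $\pi$ and $\mathcal X_0$, with the following property. For every $\mathcal D$ with support $\mathcal X_0$, the algorithm requests at most $N(\varepsilon)$ labels, and*
$$\mathbb P\big(\hat h(x)\ne h^*(x)\big)\le\varepsilon\qquad\text{for all }x\in\mathcal X_0.$$
*In particular, its expected error is at most $\varepsilon$ under $\mathcal D$ and under every other test distribution on $\mathcal X_0$.*

*Proof.* Apply Theorem 1 with instance space $\mathcal X_0$, and let $N(\varepsilon)$ be the least $n$ with $R(n)<\varepsilon/2$. Take a strategy with this budget and pointwise error at most $\varepsilon/2$. Its trees query finitely many points, say $k$.

Replace each such point $x$ by the first $X_i$ with $\rho(x,X_i)<\varepsilon/(2k)$, which exists almost surely. The replacements are independent of $h^*$. So with probability at least $1-\varepsilon/2$, all of them have the same labels as the points they replace. ∎

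We now let the support vary, and study
$$\Lambda(\varepsilon)=\sup_{\mathcal D}SC(\varepsilon,\mathcal D,\pi).$$
This quantity turns out to be governed by a pure verification problem, in which each label is checked with all the other labels in view.

Given $x_1,\dots,x_m$, let $Y_i=h^*(x_i)$, and let $u_i$ be the uncertainty of $x_i$ given $Y_{-i}=(Y_j)_{j\ne i}$. A *checking rule* assigns to each $i$ a probability $q_i=q_i(Y_{-i})$ of checking $Y_i$. Its *cost* is $\sum_i\mathbb Eq_i$. It is *$\varepsilon$-accurate* if
$$\frac1m\sum_{i=1}^m\mathbb E[(1-q_i)u_i]\le\varepsilon.$$
Let $\mathfrak s_\pi(\varepsilon)$ be the supremum, over finite sequences of points, of the least cost of an $\varepsilon$-accurate rule. Checking whenever $u_i>0$ shows that it is at most the star number of [HY15]. We call it the *prior-weighted star number*.

**Theorem 2.** *There is a universal constant $C$ such that the following hold for every class of VC dimension at most $d$ and every prior.*

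*(a) For $\varepsilon\in(0,1/2)$ and $L=\ln(2d/\varepsilon)$,*
$$\mathfrak s_\pi(\varepsilon)\le\Lambda(\varepsilon)\le CL\;\mathfrak s_\pi\Big(\frac{\varepsilon}{CdL^2}\Big).$$

*(b) $\Lambda(\varepsilon)=o(1/\varepsilon)$ if and only if $\mathfrak s_\pi(\varepsilon)=o(1/\varepsilon)$.*

Both upper bounds come from turning checking rules into a sequential procedure.

**Lemma 5.** *For integers $0\le m_0\le M$ and $\eta>0$, there is a pool-based procedure that requests the first $m_0$ labels and records labels for an initial segment of $X_1,\dots,X_M$, with the following properties. Its expected number of requests is at most*
$$m_0+2\,\mathfrak s_\pi(\eta)\sum_{m=m_0+1}^M\frac1m.$$
*If $F\le M+1$ is the first index without a correct recorded label, then for every nonincreasing $\varphi\ge0$,*
$$\mathbb E\big[\varphi(F)\mathbb 1\{F\le M\}\big]\le2\eta\sum_{m=1}^M\varphi(m).\tag{5}$$

*Proof.* Finding a cheapest $\eta$-accurate rule is a fractional knapsack problem. One solution checks when $u_i$ exceeds a threshold and randomizes at the threshold, with parameters that do not depend on the order of the points. We always use this solution.

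For $m=m_0+1,\dots,M$, proceed as follows. Halt if the posterior probability that some recorded label is wrong exceeds $1/2$. Otherwise, compute the rule for $X_1,\dots,X_m$ and evaluate $q_m$ at the recorded labels. With that probability, request and record the label of $X_m$. With the remaining probability, record the label that would be likelier if the earlier records were true.

Evaluate $q_m$ and $u_m$ at the true labels. Exchangeability gives
$$\mathbb Eq_m\le\mathfrak s_\pi(\eta)/m,\qquad\mathbb E[(1-q_m)u_m]\le\eta.$$
Let $F'$ be the index of the first wrong record, or $\infty$ if there is none. Then $\mathbb P(F'=m)\le\eta$, and
$$\mathbb P(\text{request at step }m,\ F'\ge m)\le\mathfrak s_\pi(\eta)/m.$$
Whenever step $m$ is carried out, the event $F'\ge m$ has posterior probability at least $1/2$. The point $X_m$ and the new coin do not change this probability. So a request at step $m$ has probability at most $2\mathfrak s_\pi(\eta)/m$, proving the first claim.

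Runs with a wrong record have $F=F'$, and contribute at most $\eta\sum_m\varphi(m)$ to (5). By the halting rule, halting at step $m$ with no wrong record is no more likely than halting there with $F'<m$. Since $\varphi$ is nonincreasing, runs that halt with no wrong record contribute at most the same amount. ∎

*Proof of Theorem 2.* For the lower bound in (a), let $\mathcal D$ be the empirical distribution of $x_1,\dots,x_m$, and take any correct algorithm. If $x_i$ is repeated in the sequence, then $u_i=0$ and we set $q_i=0$.

Otherwise, whether the algorithm ever requests the label of $x_i$ is determined by $Y_{-i}$, the unlabeled data and its coins. Let $q_i$ be the probability of this event given $Y_{-i}$. When the label is not requested, the output is determined by the same variables, so it errs at $x_i$ with conditional probability at least $u_i$. The rule $(q_i)$ is therefore $\varepsilon$-accurate, and its cost is at most the expected number of requests. This also proves the "only if" part of (b).

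For the upper bound in (a), put $a=C'dL$ and $M=\lceil4a/\varepsilon\rceil$, with $C'$ a large universal constant. By (F5) and a union bound, the following holds with probability at least $1-\varepsilon/4$: for all $m\le M+1$, every $h\in\mathbb C$ that is correct on $X_1,\dots,X_{m-1}$ has error at most $a/m$.

Run Lemma 5 with $m_0=0$ and $\eta=\varepsilon/(4a(1+\ln M))$. Output a member of $\mathbb C$ that agrees with as long a prefix of the records as possible. It is correct on $X_1,\dots,X_{F-1}$. By (5) with $\varphi(m)=a/m$, its expected error is at most
$$\frac\varepsilon4+\frac a{M+1}+2\eta a(1+\ln M)\le\varepsilon.$$
The expected number of requests is at most $2(1+\ln M)\mathfrak s_\pi(\eta)$, and $\ln M=O(L)$.

For the "if" part of (b), fix $\beta\in(0,1)$ and put $w=c_2d/\beta$. Run Lemma 5 with $m_0=\lceil\beta/\varepsilon\rceil$, $M=\lceil4c_2d/\varepsilon\rceil$ and $\eta=\zeta\varepsilon$, where $\zeta>0$ is chosen below. Apply the optimal passive learner of (F5) to the first $m_0$ labels to obtain $f$, and to all $M$ records to obtain $g$. Set $g=f$ if the records are incomplete or unrealizable. Output $g$ if $\mathcal D(f\ne g)\le16w^2\varepsilon$, and output $f$ otherwise.

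Let $g^*$ be the passive learner's output on the $M$ true labels, and let $V=\mathrm{er}_{\mathcal D}(f)+\mathrm{er}_{\mathcal D}(g^*)$. Then $\mathbb E\,\mathrm{er}_{\mathcal D}(g^*)\le\varepsilon/4$ and $\mathbb EV^2\le4w^2\varepsilon^2$.

If $F>M$, then $g=g^*$, and the output has error at most $\mathrm{er}_{\mathcal D}(g^*)+V\mathbb 1\{V>16w^2\varepsilon\}$. The expectation of this bound is at most $\varepsilon/2$.

If $F\le M$, the output has error at most $\mathrm{er}_{\mathcal D}(f)+16w^2\varepsilon$. By (5), this case has probability $p\le2\eta M\le10c_2d\zeta$. By Cauchy–Schwarz it contributes at most $\varepsilon(w\sqrt p+16w^2p)$, which is at most $\varepsilon/2$ for a small enough $\zeta$ depending only on $d$ and $\beta$.

The algorithm is thus correct. Its expected number of requests is at most
$$m_0+2\mathfrak s_\pi(\zeta\varepsilon)\ln(M/m_0)=\beta/\varepsilon+o(1/\varepsilon).$$
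Since $\beta$ was arbitrary, (b) follows. ∎

The condition in (b) can fail. Take all dyadic intervals in Section 3, and let $x_1,\dots,x_m$ be half of those of length $2^{-k}$, so that $m=2^{k-1}$. For each $i$, the other labels are all negative with probability more than $1/2$, and this event contributes $2^{-k}$ to $\mathbb Eu_i$. A $2^{-k-1}$-accurate rule must check on this event with probability at least $1/2$, on average over $i$. Its cost is therefore at least $m/4$.

Hence $\Lambda(\varepsilon)=\Omega(1/\varepsilon)$ for this prior, although $O(\log(1/\varepsilon))$ labels suffice for every distribution with full support. The dependence on the support in Corollary 1 cannot be removed.

## 6 Inherent Dependence on $\pi$ in the Distribution-Free Rate

We return to membership queries with fixed budgets, and show that the first inequality in (2), together with $R(n)\le d/n$, is the only general constraint on how slowly $R$ can decay.

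Call a nonincreasing sequence $r(1),r(2),\dots\ge0$ *$b$-admissible* if $r(n)\le1/n$ for all $n$ and
$$\sum_{n\ge m}\Big(r(n)-\frac1{mn}\Big)_+\le b\qquad\text{for every integer }m\ge1.$$

**Theorem 3.** *For every class of VC dimension at most $d$ and every prior, $R/d$ is $(C+1+\ln d)$-admissible, where $C$ is the constant of Theorem 1. Conversely, for every $b$-admissible $r$ there are a class of VC dimension at most $1$ and a prior with*
$$R(n)\ge\frac{r(n)}{32(4b+161)}\qquad\text{for all }n\ge1.$$

*Proof.* The first claim follows from Lemma 1 and (2), since the terms with $m\le n<dm$ add at most $1+\ln d$.

For the converse, put $a_j=2^jr(2^j)\le1$ for $j\ge0$. Fix $s\in(0,1]$ and let $m=\lceil4/s\rceil\le5/s$. If $a_i\ge s$ and $2^i\ge10/s$, then the terms with $2^{i-1}<n\le2^i$ contribute at least $a_i/4$ to the sum defining admissibility. These $a_i$ therefore total at most $4b$. In particular, only finitely many $a_i$ are at least $s$. The $a_i$ with $2^i<10/s$ and $a_i<8s2^i$ total at most $160$. Hence
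$$\sum_{i:\ s\le a_i<8s2^i}a_i\le4b+160.\tag{6}$$

Let $\kappa=1/(4b+161)$. For each $j$ with $a_j>0$ we place a star $J_j$ with $N_j=2^{j+2}$ leaves, as in Section 3. Its length $\ell_j$ is the power of $1/2$ in $(\kappa a_j/2,\kappa a_j]$. We place the stars in order of nonincreasing length.

Say that an earlier star $J_i$ *blocks* $J_j$ if $\ell_i/N_i<\ell_j$. With $s=\ell_j/\kappa$, this implies $s\le a_i<8s2^i$. By (6), the blocking stars have total length less than $1$. Each is a dyadic interval of length at least $\ell_j$, so some dyadic interval of length $\ell_j$ avoids them all. Choose it as $J_j$.

Let $\mathcal X$ be the set of all leaves. If two stars intersect, the earlier one does not block the later one, so the later one lies within one of its leaves. Thus every star is isolated. For $2^j\le n<2^{j+1}$ and $a_j>0$, inequality (1) gives
$$R(n)\ge\frac{\ell_j}{4N_j}\ge\frac{\kappa\,r(2^j)}{32}\ge\frac{\kappa\,r(n)}{32}.$$
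If $a_j=0$, then $r(n)=0$ in this range and there is nothing to prove. ∎

Admissible sequences need not be summable, and this makes the iterated logarithm in Theorem 1 unavoidable.

**Corollary 2.** *For some class of VC dimension $1$ and some prior, $\sum_{n\le T}R(n)=\Theta(\log^*T)$.*

*Proof.* Let $T_1=1$ and $T_{i+1}=4^{T_i}$. Define $r=\sum_ir_i$, where
$$r_i(n)=\frac1{2T_i}\sum_{j=T_i}^{2T_i-1}2^{-j}\,\mathbb 1\{n\le2^j\}.$$
Each $r_i$ sums to $1/2$ and vanishes for $n\ge T_{i+1}$.

Fix $m$. The $r_i$ with $T_i\ge m$ add up to at most $1/(mn)$; taking $m=1$ gives $r(n)\le1/n$. The $r_i$ with $T_{i+1}\le m$ vanish for $n\ge m$. At most one $r_i$ remains, so $r$ is $\frac12$-admissible. Since $\sum_{n\le T_{k+1}}r(n)\ge k/2$, Theorem 3 gives the lower bound, and Theorem 1 gives the upper bound. ∎

Finally, finite VC dimension is necessary in Theorem 1. Suppose the dimension is infinite, and let $\delta_n\to0$ be arbitrary. Choose $k_1<k_2<\cdots$ with $\delta_n\le2^{-i}/10$ for all $n\ge k_i$. Give weight $2^{-i}$ to a prior that labels some shattered set of $2k_{i+1}$ points uniformly at random.

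For $k_i\le n<k_{i+1}$, the answers to $n$ queries carry at most $n$ bits. Under the $i$th component, Fano's inequality shows that the average error on the shattered set has binary entropy at least $1/2$ bit, so this error exceeds $1/10$. Thus $R(n)\ge\delta_n$ for all $n\ge k_1$. A class therefore has $R(n)=o(1/n)$ for every prior exactly when its VC dimension is finite.

## References

[Ass83] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33(3), 1983.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

[BHV10] M.-F. Balcan, S. Hanneke, and J. Wortman Vaughan. The true sample complexity of active learning. *Machine Learning*, 80, 2010.

[CAL94] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15(2), 1994.

[Das04] S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.

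[Dev82] L. Devroye. Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12, 1982.

[Dud78] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6, 1978.

[FSST97] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28, 1997.

[Han12] S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *JMLR*, 13, 2012.

[Han16] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 17, 2016.

[HKMV24] S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas. Universal rates for active learning. In *NeurIPS*, 2024.

[HKS94] D. Haussler, M. Kearns, and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14, 1994.

[HLW94] D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

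[HRS21] N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. In *FOCS*, 2021.

[HY15] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

[KW60] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

[Sau72] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

[Sha26] D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

[Tal94] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22, 1994.

[WD26] G. Wang and S. Dughmi. On the sample complexity of active learning with membership queries. arXiv:2609.27241, 2026.

[WHE15] Y. Wiener, S. Hanneke, and R. El-Yaniv. A compression technique for analyzing disagreement-based active learning. *JMLR*, 16, 2015.

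[YHC11] L. Yang, S. Hanneke, and J. Carbonell. The sample complexity of self-verifying Bayesian active learning. In *AISTATS*, 2011.

[ZH18] N. Zhivotovskiy and S. Hanneke. Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*, 742, 2018.
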